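\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\subopt}{\textsc{SubOpt}}
\newcommand{\ag}{\mathrm{ag}}
\newcommand{\hel}{\mathrm{Hel}}
\newcommand{\dec}{\pi^{\mathrm{dec}}}
\newcommand{\val}{\mathbf{v}}
\newcommand{\pen}{\mathbf{u}}
\newcommand{\err}{\mathbf{e}}
\newcommand{\risk}{\boldsymbol{\mu}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\title{The Importance of Looking Back:\\ Pessimistic Dynamic Programming Needs Exponentially Many Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

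\begin{document}
\maketitle

\begin{abstract}
We ask whether pessimism in offline reinforcement learning can be implemented by dynamic programming when the model class is arbitrary. We show that it cannot. Every algorithm that chooses a Markov policy at each step from the data of that step and later ones needs a number of trajectories exponential in the horizon $H$, whatever penalty or uncertainty estimate it uses. This holds with four actions, an optimal policy of concentrability $8$, and a final reward computed by one ReLU unit, on problems that other algorithms solve from $O(H^3)$ trajectories. We then determine the value of earlier data. If each decision may also use the preceding $L$ steps, the sample complexity at small fixed accuracy grows as $C^{\lceil H/(L+1)\rceil}$ in the concentrability $C$, with matching upper and lower bounds. Finally, we characterize the exceptions: dynamic programming has polynomial sample complexity for a reward class if and only if the class has pointwise lower confidence bounds of polynomial sample complexity.
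\end{abstract}

\section{Introduction}

In \emph{fixed-dataset policy optimization} (FDPO), also called offline reinforcement learning, a policy must be chosen from logged transitions alone. \citet{buckman} showed that a pessimistic algorithm can compete with any policy that the data describe well. They implemented pessimism by dynamic programming, subtracting a penalty from each Bellman backup. In their \emph{uncertainty-aware} family, the penalty bounds the error of the backup at every state. They constructed useful bounds of this kind for tabular problems, and put forward their construction for neural networks as the main direction for future work.

The theory has since split in two. Penalized backups work for linear MDPs and for other classes with pointwise error bounds \citep{jin,di}. For arbitrary classes, the guarantees come from algorithms that solve a global max-min problem at the start state \citep{xie,uehara}. Particular penalties are known to be too large in high dimensions \citep{tran}. But this leaves room for a better uncertainty estimate, or for a backup that does not rely on uncertainty at all.

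Our main contribution is to show that the split is unavoidable. We call an algorithm \emph{backward} if its decision rule at step $h$ is computed, in any way at all, from the data at steps $h,h+1,\dots$. We first prove that every backward algorithm needs $e^{\Omega(H)}$ trajectories, even when the optimal policy is covered within a constant factor and the model class has size $e^{O(H)}$ (Theorem~\ref{thm:lower}). The right action at a state can depend on how the agent came to be there, in a way that no estimate of the state's future can supply.

We then allow each decision to look back $L$ steps. Pessimism costs one factor of the concentrability $C$ for every $L+1$ steps of horizon. We prove this from below, and match it with an algorithm that reweights its penalties using forward evaluations (Theorem~\ref{thm:upper}). The two extremes are $C$ for unrestricted algorithms and $C^H$ for dynamic programming.

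Finally, we show that uncertainty-aware algorithms are complete for dynamic programming. If any backward algorithm is sample-efficient for a reward class, then that class has good pointwise confidence bounds, and so the uncertainty-aware algorithm is sample-efficient too (Theorem~\ref{thm:char}).

Related work, and the origins of the tools that we use, are discussed in Appendix~\ref{sec:related}.

\section{How Concentration Defeats a Backup}
\label{sec:example}

The mechanism is visible in a card game. Fix a secret $z\in\{0,1\}^m$. The start state consists of $m$ hands. Hand $j$ holds two cards in random order: $z_j$, and an independent uniform \emph{decoy} $y_j$. At step $j$ the agent keeps one card $x_j$ from hand $j$. The final state is $x$, and the only reward is
$$1-\Bigl(\frac{\ag_z(x)}{m}-\frac58\Bigr)_+,\qquad \ag_z(x):=\#\{j:x_j=z_j\}.$$
The dataset contains $n$ games played uniformly at random from uniformly random hands.

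\begin{proposition}
\label{prop:example}
Any algorithm that receives the dataset and the transition function, but not the start distribution, has expected suboptimality at least $\frac18-(n+1)e^{-m/32}$ for some $z$.
\end{proposition}
\begin{proof}
Draw $z$ uniformly. By Hoeffding's inequality, a uniform $x$ has reward below $1$ with probability at most $e^{-m/32}$. The policy that discards a copy of $z_j$ from each hand ends at the uniform string $y$, so it loses at most $e^{-m/32}$. Now set all final rewards in the dataset to $1$. This changes the dataset with probability at most $ne^{-m/32}$, and makes the output independent of $z$. Given all the hands, $z_j$ is uniform whenever the two cards of hand $j$ differ. Hence $\E[\ag_z(x)]=3m/4$, and by convexity the output loses at least $1/8$.
\end{proof}

The optimal policy has exactly the same final-state distribution as the data, so the dataset is fully informative of its value. It achieves this by \emph{undoing} the concentration in the start distribution. To undo a concentration one must know its direction, and this is not a property of the future.

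The example has a weakness: its start distribution is far from that of the data. In Section~\ref{sec:backward} we deal the hands one at a time, inside the MDP. The optimal policy then undoes each concentration before the next one arrives, and stays covered throughout.

\section{FDPO Background}
\label{sec:background}

An environment has decision steps $1,\dots,H$, followed by a final step $H+1$ with a single action. State and action sets are finite, and the start distribution $\rho$ is known. Step $h$ is described by a kernel $M_h(r,s'\mid s,a)$, with $r$ in a finite subset of $[0,\bar r_h]$ and $\sum_h\bar r_h\le1$. The algorithm is given a finite class $\cM=\cM_1\times\dots\times\cM_{H+1}$ of such kernels which contains the true environment $M^*$.

As in \citet{buckman}, policies are Markov and may be stochastic.\footnote{To obtain a stationary discounted problem, put $h$ in the state, take $\gamma=1-1/(H+1)$, and multiply the rewards of step $h$ by $\gamma^{H+1-h}$. Every return is then multiplied by $\gamma^H\ge1/e$.} We write $J(\pi)\in[0,1]$ for the expected return and $d^\pi_h$ for the state-action distribution at step $h$. The suboptimality of an output $\hat\pi$ is $\subopt:=\max_\pi J(\pi)-J(\hat\pi)$.

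The dataset consists of $n$ i.i.d.\ records. A record has one transition for each step, with $(s,a)\sim\Phi_h$ and $(r,s')\sim M_h^*(\cdot\mid s,a)$. These transitions may be independent, or may form a trajectory. We write $D_h$ for the list of the $n$ transitions at step $h$. A policy is \emph{$C$-covered} if $d_h^\pi\le C\Phi_h$ for all $h$. This is single-policy concentrability \citep{rashidinejad}.

\begin{definition}[Look-back]
An algorithm has \emph{look-back $L$} if, for every $h\le H$, its decision rule $\hat\pi_h$ is determined by $(D_{h'})_{h'\ge h-L}$ and by a random seed, which is independent of the data and shared by all steps. An algorithm with look-back $0$ is \emph{backward}. Throughout,
$$k:=\lceil H/(L+1)\rceil .$$
\end{definition}

A backward algorithm has $k=H$, and an unrestricted algorithm has $k=1$. There is no limit on computation or on the use of $\cM$.

\section{Backward Algorithms}
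\label{sec:backward}

On these problems, the na\"ive and proximal families of \citet{buckman} are backward. So is their uncertainty-aware family, for any uncertainty function computed from the current and later steps. The class also includes pessimistic value iteration with any such bonus, robust dynamic programming over stepwise confidence sets, and ensembles of value functions fitted from the last step to the first. Since $\cM$ is a product, the kernels before step $h$ place no constraint on those from step $h$ on. A backward algorithm therefore sees all the data that bear on the consequences of its decision.

\begin{theorem}[Look-back lower bounds]
\label{thm:lower}
Let $k\ge2$. In each case below there is a model class with the following property. For every $n$ and every algorithm with look-back $L$, some problem in the class has a deterministic, $C$-covered optimal policy and satisfies the stated bound.
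\begin{enumerate}
\item[(a)] With $C=8$, four actions, $|\cM|\le4^k$, and trajectories of the uniform policy as data,
$$\E[\subopt]\ge\tfrac1{240}-(n+1)\,e^{-(k-1)/3200}.$$
\item[(b)] With any $C\ge700$, two actions, and $|\cM|\le C^{2k}$,
$$\E[\subopt]\ge\tfrac1{80}-(n+1)\,(700/C)^{(k-1)/80}.$$
\item[(c)] With any $C\ge24$, two actions, and $|\cM|\le C^{2k}$,
$$\E[\subopt]\ge6^{-k}-n\,(3/C)^{k}.$$
\end{enumerate}
In each case the final reward is an affine function of one ReLU unit. The bounds remain true if $\Phi$ is known and each $D_h$ with $h\le H$ comes with the exact kernel $M_h^*$.
\end{theorem}
\begin{proof}
See Appendices~\ref{sec:game}--\ref{sec:lowerproof}.
\end{proof}

With $L=0$, part (a) says that dynamic programming loses a constant fraction of the maximum return until the dataset is exponentially large. Parts (b) and (c) show how the cost grows with $C$.

In the construction, hand $j$ is dealt $L+1$ steps before it is played, so the rule that plays it cannot read $z_j$ from the data. There is one difficulty that Proposition~\ref{prop:example} did not have. The rules at \emph{earlier} steps can read $z_j$, and they can signal it through the cards that they keep. The main step of the proof shows that signaling produces concentration too: a constant fraction of the hands are misplayed, whether by mistake or in order to send a message.

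\section{Pessimism with Look-Back}
\label{sec:upper}

We now show that the exponent in Theorem~\ref{thm:lower}(c) is the right one.

\begin{theorem}[Look-back upper bound]
\label{thm:upper}
For every $L\ge0$, $C\ge1$, $\epsilon\in(0,1)$ and $\cM$, there is an algorithm with look-back $L$, not depending on $\Phi$, with the following guarantee. If
$$n\ \ge\ k\left\lceil\frac{1280\,(H+1)^2}{\epsilon^2}\Bigl(\frac{40\,kC}{\epsilon}\Bigr)^{k}\log\frac{8(H+1)|\cM|}{\epsilon}\right\rceil,$$
then $\E[J(\pi)-J(\hat\pi)]\le\epsilon$ for every $C$-covered policy $\pi$.
\end{theorem}
\begin{proof}
See Appendices~\ref{sec:algo} and~\ref{sec:upperproof}.
\end{proof}

The algorithm cuts the horizon into $k$ blocks and runs penalized value iteration repeatedly on each. A valid uncertainty function would charge each state for the \emph{largest} disagreement among the plausible models. Our penalty charges a weighted \emph{average} of the disagreements, which is small under any covered policy. After each backward pass, the resulting policy is evaluated forward from a logged state at the start of the block. Models that disagree along its path gain weight. In this way the penalty moves to the places where the policy concentrates.

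\begin{corollary}[Sample complexity of look-back]
\label{cor:exponent}
Let $k\ge2$. Let $N$ be the least sample size at which look-back $L$ suffices for $\E[\subopt]\le\epsilon$ on all problems with $|\cM|\le C^{2k}$ and a $C$-covered optimal policy.
\begin{enumerate}
\item[(i)] For fixed $H$, $L$ and $\epsilon\le6^{-k}/2$, we have $N=\Omega(C^k)$ and $N=O(C^k\log C)$ as $C\to\infty$.
\item[(ii)] For $\epsilon=1/160$ and all $C\ge H$ above an absolute constant, $\log N=\Theta(k\log C)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:upper} with parts (c) and (b) of Theorem~\ref{thm:lower}, respectively.
\end{proof}

Thus a sample complexity polynomial in $C$ and $H$ requires $L=\Omega(H)$. Theorem~\ref{thm:upper} with $k=1$ also shows that the problems of Theorem~\ref{thm:lower}(a) are statistically easy: $O(H^3)$ trajectories suffice for any constant accuracy.

\section{The Relationship Between Dynamic Programming and Uncertainty}
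\label{sec:char}

Dynamic programming does succeed on tabular and linear problems, where pointwise confidence bounds are available. We now show that such bounds are the only way for it to succeed. To isolate the role of the function class, we give the algorithm the transitions and leave only the rewards unknown.

Let $\cF$ be a finite class of functions from a finite set $\mathcal X$ to $[0,1]$. A sample from $(\nu,f)$ is a pair $(\xi,Y)$ with $\xi\sim\nu$ and $Y\sim\mathrm{Bernoulli}(f(\xi))$.

\begin{definition}[Uncertainty complexity]
$N_\cF(\epsilon)$ is the least $n$ for which some map from $n$ samples to functions $\underline f:\mathcal X\to[0,1]$ has the following property. For every $\nu$ and every $f\in\cF$, with probability at least $1-\epsilon$, we have $\underline f\le f$ everywhere and $\E_\nu[f-\underline f]\le\epsilon$.
\end{definition}

\begin{definition}[$\cF$-problems]
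In an \emph{$\cF$-problem}, the reward at step $h$ is $g_h(s,a)+c_hY$, where $g_h,c_h\ge0$, $g_h+c_h\le\bar r_h$, and $Y\sim\mathrm{Bernoulli}(f_h(\phi_h(s,a)))$ for an unknown $f_h\in\cF$. The transition function of step $h$ and the objects $g_h,c_h,\phi_h$ are arbitrary, and are supplied exactly as part of $D_h$.

For $B\ge1$ and an integer $p\ge1$, an algorithm is \emph{$(B,p)$-efficient} if the following holds on every $\cF$-problem. Given $C\ge1$, $\epsilon\in(0,1)$ and $n\ge B(CH/\epsilon)^p$ records, it has $\E[J(\pi)-J(\hat\pi)]\le\epsilon$ for every $C$-covered $\pi$.
\end{definition}

Here the uncertainty-aware algorithm replaces each $f_h$ by $\underline f_h$ and runs backward induction.

\begin{theorem}[Dynamic programming is equivalent to uncertainty estimation]
\label{thm:char}
For every $\cF$:
\begin{enumerate}
\item[(a)] If $N_\cF(\epsilon)\le B\epsilon^{-p}$ for all $\epsilon\in(0,1)$, then the uncertainty-aware algorithm is $(3^pB,p)$-efficient.
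\item[(b)] If some backward algorithm is $(B,p)$-efficient, then for all $\epsilon\in(0,1)$,
$$N_\cF(\epsilon)= O_p\bigl(B^4\epsilon^{-4p-6}\log(2|\cF|/\epsilon)\bigr).$$
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:charproof}.
\end{proof}

Part (a) is the argument of \citet{buckman} and \citet{jin}. Part (b) is its converse. Up to polynomial factors, no backward algorithm handles a class that the uncertainty-aware algorithm cannot. By contrast, Theorem~\ref{thm:upper} with $k=1$ gives an unrestricted $(O(\log2|\cF|),3)$-efficient algorithm for \emph{every} $\cF$.

\section{Discussion and Conclusion}

We have shown that pessimism and dynamic programming are compatible when pointwise uncertainty can be estimated, and that combining them in general costs exponentially many samples. Look-back interpolates between dynamic programming and global pessimism, at one factor of $C$ per block of $L+1$ steps.

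\paragraph{Neural uncertainty.} Better uncertainty estimates for neural networks may help on particular tasks. They cannot give penalized backups a polynomial worst-case guarantee under single-policy coverage, because Theorem~\ref{thm:lower} already applies to one neuron. For such a guarantee, the penalty must respond to where the policy goes.

\paragraph{Scope.} A network whose parameters are shared across steps can be influenced by earlier data, so it is not formally backward. Proposition~\ref{prop:example} covers such methods when they do not use the start distribution, but Theorem~\ref{thm:lower} does not. Theorem~\ref{thm:lower} also needs the output to be Markov, since memory lets early steps relay information to later ones. Theorem~\ref{thm:upper} is a statistical result, and its algorithm enumerates the model class.

\paragraph{Future directions.} At constant accuracy, our bounds determine the exponent of $C$ only up to a constant factor. It would be interesting to know whether signaling through the state can really reduce it.

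\appendix

\section{Proofs}

\subsection{The Sequential Card Game}
\label{sec:game}

All of our remaining lower bounds use one construction. Let $m:=k-1\ge1$ and $t_j:=1+j(L+1)$ for $0\le j\le m$, so that $t_m\le H$. Fix an alphabet $\Z_q$ and a set of \emph{shifts} $\Sigma$. We use two versions: $\Sigma=\{0\}$ with any $q\ge2$, and $\Sigma=\Z_2$ with $q=2$.

\paragraph{Dynamics.} A state consists of an \emph{archive} of kept cards and at most one pending \emph{hand}, which is an ordered pair of cards. The start state is empty. The dynamics depend on a secret $z\in\Z_q^m$. For each $j=1,\dots,m$:
\begin{itemize}
\item The action at step $t_{j-1}$ includes a shift $\sigma_j\in\Sigma$. The transition deals hand $j$, which holds $z_j+\sigma_j$ and a fresh uniform decoy $y_j$, in a fresh uniformly random order.
\item The action at step $t_j$ includes one of the two positions of hand $j$. The card $x_j$ in that position is appended to the archive, and the hand is removed.
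\end{itemize}
At all other decision steps there is one action and the state is copied. So there are at most $2|\Sigma|$ actions, and the final state is $x\in\Z_q^m$. Only the kernel of step $t_{j-1}$ involves $z_j$ as a parameter.

\paragraph{Data.} Let $\Phi^\circ_h$ be the uniform distribution on the state-action pairs of step $h$. When $\Sigma=\{0\}$, the steps of a record are sampled independently from $\Phi^\circ$. When $\Sigma=\Z_2$, a record is a trajectory of the uniform policy. In that case $z_j+\sigma_j$ is uniform, so the hands and kept cards are uniform, and the marginals are again $\Phi^\circ$.

\paragraph{The decoy policy.} Let $\dec$ always choose shift $0$ and discard the first copy of $z_j$ in hand $j$. It is deterministic, and it produces $x=y$. Its archive is therefore uniform. Its pending hand is independent of the archive and takes each value with probability at most $1/q$, against $1/q^2$ under $\Phi^\circ$. Hence
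\begin{equation}
\label{eq:cover}
d_h^{\dec}\le 2q|\Sigma|\,\Phi_h^\circ\quad(h\le H),\qquad d_{H+1}^{\dec}=\Phi^\circ_{H+1}.
\end{equation}

Call a family of policies $(\pi^z)_{z\in\Z_q^m}$ \emph{blind} if, for each $j\ge1$, the rule $\pi^z_{t_j}$ depends on $z$ only through $z_{>j}$. Call a dataset \emph{clean} if its final rewards are generated from its final states without reference to $z$.

\begin{lemma}[Look-back implies blindness]
\label{lem:blind}
Run an algorithm with look-back $L$ on a clean dataset. The experiment can be generated from $z$ and a random variable $\Omega$ independent of $z$ so that, for each value of $\Omega$, the outputs form a blind family. This remains true if each $D_h$ with $h\le H$ comes with $M_h^*$.
\end{lemma}
\begin{proof}
Put into $\Omega$ the algorithm's seed and the randomness of the final rewards. For independent steps, add all the sampled state-action pairs, decoys and orders. For trajectories, add the decoys, the orders, the chosen positions, and the uniform cards $z_j+\sigma_j$; the shifts $\sigma_j$ are then recovered from $z$. In both cases $z_j$ enters only $D_{t_{j-1}}$. The rule at step $t_j$ reads only steps $h\ge t_j-L>t_{j-1}$, and the data and kernels supplied at these steps involve only $z_{>j}$.
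\end{proof}

\subsection{Blind Policies Concentrate}
\label{sec:blindproofs}

In this subsection $z$ is uniform, and one episode is played by $\pi^z$ from a fixed blind family. Call $j$ a \emph{slip} if $\sigma_j\ne0$ or $x_j\ne y_j$, and let $I$ be the set of slips.

\begin{lemma}[Many slips]
\label{lem:slips}
In both versions of the game, $\E|I|\ge m/40$.
\end{lemma}
\begin{proof}
Fix $A\subseteq\{1,\dots,m\}$ and condition on $(y_j,z_j)_{j\in A}$. In either version, $(x_j)_{j\in A}$ now has at most $2^{|A|}$ possible values. Fix one of them, $\xi$. On the event $\{I=A,\ x_A=\xi\}$, the archive equals $\xi$ on $A$ and $y$ off $A$.

For $j\notin A$, let $\psi_j$ be the probability that $\pi^z_{t_j}$ keeps a card showing $y_j$, when it is given the first $j-1$ entries of this archive and the cards $z_j,y_j$ in random order. The policy is Markov, so given $(y,z)$ the event has probability at most $\prod_j\psi_j$. Here and below, products and indices range over $j\notin A$.

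By blindness, $\psi_j$ depends only on $(y_{\le j},z_{\ge j})$. Moreover, neither the rule nor the archive that it sees depends on $(y_j,z_j)$. If $y_j\neq z_j$, swapping these two values therefore turns $\psi_j$ into $1-\psi_j$. So, for all values of the other variables,
$$\E_{y_j,z_j}[\psi_j]=\tfrac12\bigl(1+\tfrac1q\bigr)\le\tfrac34.$$
Let $\bar\psi_j:=\E_{y_j}[\psi_j]$, a function of $(y_{<j},z_{\ge j})$. By Cauchy--Schwarz and $\psi_j\le1$, with $0/0:=0$,
$$\Bigl(\E\prod_j\psi_j\Bigr)^2\le\E\Bigl[\prod_j\frac{\psi_j}{\bar\psi_j}\Bigr]\cdot\E\Bigl[\prod_j\bar\psi_j\Bigr].$$
In the first factor, integrate the $y_j$ in decreasing order of $j$. Each integration removes one term and contributes at most $1$. In the second, integrate the $z_j$ in increasing order of $j$. Each integration removes one term and contributes at most $3/4$. Summing over $\xi$,
$$\Pr(I=A)\le2^{|A|}\bigl(\sqrt3/2\bigr)^{m-|A|}.$$
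It follows that $\E[64^{-|I|}]\le(\sqrt3/2+1/32)^m\le0.9^m$. Jensen's inequality gives $\E|I|\ge m\log(10/9)/\log64\ge m/40$.
\end{proof}

\begin{lemma}[Exact hits]
\label{lem:hit}
If $\Sigma=\{0\}$, then $\Pr(x=z)\ge6^{-m}$ for every $q$.
\end{lemma}
\begin{proof}
We have $\Pr(x=z\mid z)=\prod_j\chi_j(z)$, where $\chi_j(z)$ is the probability that $\pi^z_{t_j}$ keeps a card showing $z_j$ when the archive is $z_{<j}$. Fix $j$ and all coordinates of $z$ except $z_j$. This fixes both the rule and the archive.

For $\alpha\ne\alpha'$ in $\Z_q$, let $G(\alpha,\alpha')$ be the probability that the rule keeps $\alpha$ when given these two cards in random order. Set $G(\alpha,\alpha):=1/2$. Then $G(\alpha,\alpha')+G(\alpha',\alpha)=1$ for all pairs, and $\chi_j(z)$ is at least the \emph{score} $\frac1q\sum_{\alpha'}G(z_j,\alpha')$ of $z_j$.

Counting only the pairs inside a set of $t$ symbols shows that their scores sum to at least $t^2/(2q)$. So the $t$-th smallest score is at least $t/(2q)$. Using $q!\ge(q/e)^q$,
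$$\E_{z_j}[\log\chi_j(z)]\ge\frac1q\sum_{t=1}^q\log\frac{t}{2q}\ge-\log(2e).$$
By Jensen's inequality, $\Pr(x=z)\ge\exp\bigl(\sum_j\E\log\chi_j\bigr)\ge(2e)^{-m}\ge6^{-m}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\label{sec:lowerproof}

The final reward will be a decreasing affine function of $(\ag_\theta(x)-\tau)_+$, for a threshold $\tau$ and a parameter $\theta\in\Z_q^m$. This is one ReLU unit on the one-hot encoding of $x$. The class $\cM$ lets $z_1,\dots,z_m$ and $\theta$ vary freely, so it is a product and $|\cM|\le q^{2m}$. We draw $z$ uniformly and set $\theta=z$. It suffices to prove each bound on average over $z$.

Let $D^\circ$ be the dataset with every final reward replaced by its maximum value. This dataset is clean. Let $\pi^\circ$ be the algorithm's output on $D^\circ$, with the same seed. By Lemma~\ref{lem:blind}, Lemmas~\ref{lem:slips} and~\ref{lem:hit} apply to $\pi^\circ$. Since returns lie in $[0,1]$,
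\begin{equation}
\label{eq:three}
\E[\subopt]\ge\E[1-J(\pi^\circ)]-\E[1-J(\dec)]-\Pr(D\ne D^\circ).
\end{equation}
Let $\delta$ be the probability that a uniform $x$ has $\ag_z(x)>\tau$. In each case below, the second term of \eqref{eq:three} is at most $\delta$ and the third is at most $n\delta$.

We also use the following inequality, which holds in every episode of every policy:
\begin{equation}
\label{eq:path}
2\,\#\{j:\sigma_j\ne0\}+\ag_z(x)\ \ge\ \ag_z(y)+|I|.
\end{equation}
Indeed, an index with $\sigma_j\ne0$ contributes at least $2$ on the left and at most $2$ on the right. If $\sigma_j=0$, then either $x_j=y_j$ or $x_j=z_j\ne y_j$, and in both cases the contributions are equal.

\paragraph{Part (a).} Take $q=2$, $\Sigma=\Z_2$ and $\tau=41m/80$. Pay $\frac{2}{3m}\ind[\sigma_j=0]$ at step $t_{j-1}$, and pay $\frac13-\frac1{3m}(\ag_\theta(x)-\tau)_+$ at the end. The return is $1-\ell/(3m)$, where by \eqref{eq:path}
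$$\ell:=2\,\#\{j:\sigma_j\ne0\}+(\ag_z(x)-\tau)_+\ \ge\ (\ag_z(y)+|I|-\tau)_+ .$$
The law of $y$ does not depend on the policy, and $\dec$ has $\ell=(\ag_z(y)-\tau)_+$. So $\dec$ is optimal, and it is $8$-covered by \eqref{eq:cover}. For $\pi^\circ$, Lemma~\ref{lem:slips} gives $\E[\ell]\ge m/2+m/40-\tau=m/80$. The first term of \eqref{eq:three} is thus at least $1/240$. Hoeffding's inequality gives $\delta\le e^{-m/3200}$.

\paragraph{Part (b).} Take $q=\lfloor C/2\rfloor\ge C/3$, $\Sigma=\{0\}$ and $\tau=m/80$. The only reward is $1-\frac1m(\ag_\theta(x)-\tau)_+$. By \eqref{eq:path} and \eqref{eq:cover}, $\dec$ is optimal and $C$-covered. Since $\ag_z(x)\ge|I|$, the first term of \eqref{eq:three} is at least $1/40-1/80$. The Chernoff bound gives $\delta\le(80e/q)^{m/80}\le(700/C)^{m/80}$.

\paragraph{Part (c).} Take $q=\lfloor C/2\rfloor\ge\max(12,C/3)$, $\Sigma=\{0\}$ and $\tau=m-1$. The only reward is $1-(\ag_\theta(x)-\tau)_+=\ind[x\ne\theta]$, so $\delta=q^{-m}$. Add an unreachable final state, encoded by the zero vector, with reward $1$. Let $\Phi_{H+1}$ put mass $1-1/C$ on this state and spread the rest uniformly. This does not affect Lemma~\ref{lem:blind}, and $\dec$ is still optimal and $C$-covered. Now $\Pr(D\ne D^\circ)\le nq^{-m}/C$, so Lemma~\ref{lem:hit} and \eqref{eq:three} give
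$$\E[\subopt]\ge6^{-m}-q^{-m}-nq^{-m}/C\ge6^{-k}-n(3/C)^k.$$
This completes the proof. \qed

\subsection{Likelihood Lemma}

For distributions on a finite set, let $\hel^2(P,P'):=1-\sum\sqrt{PP'}=\frac12\sum(\sqrt P-\sqrt{P'})^2$. Recall that $\hel$ is a metric and that total variation distance is at most $\sqrt2\,\hel$. The next lemma is standard \citep{zhang}.

\begin{lemma}
\label{lem:mle}
Let $\mathcal P$ be a finite class of conditional distributions. Draw $T$ i.i.d.\ samples with inputs from $\Phi$ and outputs from $P^*\in\mathcal P$. Let $\cV$ contain the members of $\mathcal P$ whose log-likelihood is within $2\Lambda$ of the maximum. With probability at least $1-|\mathcal P|e^{-\Lambda}$, we have $P^*\in\cV$ and $\E_\Phi[\hel^2(P,P^*)]\le2\Lambda/T$ for all $P\in\cV$.
\end{lemma}
\begin{proof}
Let $\ell(P)$ be the log-likelihood of $P$ minus that of $P^*$, and let $\eta(P):=\E_\Phi[\hel^2(P,P^*)]$. Then $\E[e^{\ell(P)/2}]=(1-\eta(P))^T\le e^{-T\eta(P)}$. By Markov's inequality and a union bound, $\ell(P)/2+T\eta(P)\le\Lambda$ for all $P$, with the stated probability. On this event $0\le\max\ell\le2\Lambda$. So $P^*\in\cV$, and each $P\in\cV$ has $\ell(P)\ge-2\Lambda$, which gives $T\eta(P)\le2\Lambda$.
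\end{proof}

\subsection{Reweighted Pessimistic Value Iteration}
\label{sec:algo}

Write $H':=H+1$, and set
$$T:=\lfloor n/k\rfloor,\quad\Lambda:=\log\frac{8H'|\cM|}{\epsilon},\quad K:=\frac{40kC}{\epsilon},\quad\eta_i:=K^{k+1-i}\,\frac{40H'\Lambda}{T},\quad\lambda_i:=\frac{\epsilon}{12kC\eta_{i+1}}.$$
Let $b_i:=1+(i-1)(L+1)$ for $i\le k$, and $b_{k+1}:=H+2$. Block $i$ consists of the steps $b_i\le h<b_{i+1}$. For a function $g$ of $(r,s')$, we write $M_hg$ for its conditional mean under $M_h$, which is a function of $(s,a)$.

Form $k$ disjoint folds of $T$ records. From fold $1$, compute for each step the set $\cV_h\subseteq\cM_h$ of Lemma~\ref{lem:mle} and a maximum-likelihood kernel $\hat M_h$. Define the disagreement
$$\err_h^M(s,a):=\hel^2\bigl(M_h(\cdot\mid s,a),\hat M_h(\cdot\mid s,a)\bigr).$$
For $i\ge2$, let $s_{i,1},\dots,s_{i,T}$ be the states at step $b_i$ in fold $i$, and let $\nu_i$ be their law. For $i=1$, draw these states independently from $\nu_1:=\rho$.

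Process the blocks in the order $i=k,\dots,1$. Block $i$ receives a value $\bar\val_{i+1}$ and \emph{risks} $\bar\risk^M_{i+1}$, which are functions of the state at step $b_{i+1}$. They are zero for $i=k$, and $\bar\risk^M_{i+1}$ depends on $M$ only through the steps from $b_{i+1}$ on. Let $w_1$ be uniform on $\prod_{h\ge b_i}\cV_h$. For $t=1,\dots,T$:
\begin{enumerate}
\item \textbf{Penalty.} For each step $h$ of the block, set
$$\pen_h:=\lambda_i\,\E_{M\sim w_t}\bigl[\err_h^M+\ind[h=b_{i+1}-1]\,\hat M_h\bar\risk^M_{i+1}\bigr].$$
\item \textbf{Backups.} Starting from $\val_{b_{i+1}}:=\bar\val_{i+1}$, let $Q_h:=\hat M_h(r+\val_{h+1})-\pen_h$, let $\pi_h$ be greedy for $Q_h$, and let $\val_h(s):=\max\{0,Q_h(s,\pi_h(s))\}$.
\item \textbf{Risks.} Starting from $\risk^M_{b_{i+1}}:=\bar\risk^M_{i+1}$, let
$$\risk^M_h(s):=\ind[\val_h(s)>0]\,\bigl(\err_h^M+\hat M_h\risk^M_{h+1}\bigr)(s,\pi_h(s)).$$
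\item \textbf{Reweighting.} Let $g_t(M):=\risk^M_{b_i}(s_{i,t})/H'$ and $w_{t+1}(M)\propto w_t(M)\,2^{g_t(M)}$.
\end{enumerate}
Let $\bar\val_i$ and $\bar\risk^M_i$ be the averages of $\val_{b_i}$ and $\risk^M_{b_i}$ over the $T$ rounds. At the end, draw one round uniformly and independently for each block, and output that round's decision rules on the block.

Block $i$ uses only data from steps $b_i$ and later, and its decision steps satisfy $h-L\le b_i$. So the algorithm has look-back $L$. By induction, $0\le\val_h\le\sum_{h'\ge h}\bar r_{h'}$ and $0\le\risk_h^M\le H+2-h$. In particular, $g_t\in[0,1]$.

\subsection{Proof of Theorem \ref{thm:upper}}
\label{sec:upperproof}

The assumption on $n$ gives $\eta_1\le\epsilon^2/(32H')$. By Lemma~\ref{lem:mle} and the triangle inequality, with probability at least $1-\epsilon/8$ we have, for all $h$,
\begin{equation}
\label{eq:mle}
M_h^*\in\cV_h,\qquad\E_{\Phi_h}[\err_h^M]\le8\Lambda/T\quad\text{whenever }M_h\in\cV_h.
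\end{equation}
Let $\beta:=\epsilon/(8H')$, so that $H'\beta+\eta_1/(2\beta)\le\epsilon/4$. For any $g$ with values in $[0,1]$,
\begin{equation}
\label{eq:tv}
|\hat M_hg-M^*_hg|\le\sqrt{2\,\err_h^{M^*}}\le\beta+\err_h^{M^*}/(2\beta).
\end{equation}

\paragraph{The risks are small.} In round $t$ of block $i$, every step $h$ of the block satisfies
\begin{equation}
\label{eq:budget}
\val_h+\lambda_i\,\E_{M\sim w_t}[\risk_h^M]\le\textstyle\sum_{h'\ge h}\bar r_{h'}.
\end{equation}
To see this, note that the left side vanishes where $\val_h=0$. Elsewhere the penalty cancels. What remains, at the greedy action, is $\hat M_h(r+\bar\val_{i+1})$ at the last step of the block, and $\hat M_h(r+\val_{h+1}+\lambda_i\E_{w_t}[\risk^M_{h+1}])$ at the other steps. So \eqref{eq:budget} follows by backward induction.

Hence $\E_{w_t}[g_t]\le1/(\lambda_iH')$. Since $2^g\le1+g$ on $[0,1]$, every $M$ satisfies
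$$\frac{2^{\sum_tg_t(M)}}{|\cM|}\le\prod_t\E_{w_t}[2^{g_t}]\le\exp\Bigl(\frac{T}{\lambda_iH'}\Bigr).$$
The state $s_{i,t}$ is independent of everything computed before the reweighting in round $t$. Let $\bar g_t(M)$ be the mean of $g_t(M)$ over this state. As $e^{-g}\le1-g/2$ on $[0,1]$, the process $\exp\sum_t(\bar g_t(M)/2-g_t(M))$ is a supermartingale. By Markov's inequality and a union bound, with probability at least $1-k|\cM|e^{-\Lambda}\ge1-\epsilon/8$ we have $\sum_t\bar g_t(M)\le2\sum_tg_t(M)+2\Lambda$ for all blocks and all $M$. Combining the two bounds and using $2/\log2<3$,
\begin{equation}
\label{eq:risk}
\E_{\nu_i}[\bar\risk_i^M]=\frac{H'}{T}\sum_t\bar g_t(M)\le\frac3{\lambda_i}+\frac{5H'\Lambda}{T}\le\Bigl(\frac{36kC}{\epsilon}+1\Bigr)\eta_{i+1}\le\eta_i.
\end{equation}
From now on assume \eqref{eq:mle} and \eqref{eq:risk}.

\paragraph{Underestimation.} Let $\pi$ be $C$-covered. The inequality $\hat P\le2P+2(\sqrt{\hat P}-\sqrt P)^2$ gives
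$$\hat M_h\bar\risk^M_{i+1}\le2M_h^*\bar\risk^M_{i+1}+4H'\err_h^{M^*}\qquad(h=b_{i+1}-1).$$
For $i<k$, the state distribution of $\pi$ at step $b_{i+1}$ is at most $C\nu_{i+1}$. For $i=k$, this risk is zero. So in every round of block $i$,
$$\sum_{b_i\le h<b_{i+1}}\E_{d^\pi_h}[\pen_h]\le\lambda_iC\Bigl(\frac{8H'\Lambda}{T}+2\eta_{i+1}+\frac{32H'\Lambda}{T}\Bigr)\le3\lambda_iC\eta_{i+1}=\frac{\epsilon}{4k}.$$
By \eqref{eq:tv}, every state and action satisfy
$$\val_h(s)\ge Q_h(s,a)\ge\bigl(M_h^*(r+\val_{h+1})-\beta-\err_h^{M^*}/(2\beta)-\pen_h\bigr)(s,a).$$
Take expectations under $d^\pi_h$, average over the rounds of each block, and telescope over $h$. Since $\sum_h\E_{d_h^\pi}[\err_h^{M^*}]\le8CH'\Lambda/T\le\eta_1$, we obtain
\begin{equation}
\label{eq:under}
\E_\rho[\bar\val_1]\ge J(\pi)-\epsilon/4-\epsilon/4.
\end{equation}

\paragraph{Overestimation.} Fix a block and one of its rounds. Let $W_h$ be the true value of following that round's rules to the end of the block and the output afterwards, averaged over the draws for the later blocks. We claim that
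$$W_h\ge\val_h-(H+2-h)\beta-\risk_h^{M^*}/(2\beta).$$
This is trivial where $\val_h=0$. Elsewhere, at the greedy action, \eqref{eq:tv} gives $W_h\ge\hat M_h(r+W_{h+1})-\beta-\err_h^{M^*}/(2\beta)$, while $\val_h\le\hat M_h(r+\val_{h+1})$. So the claim at step $h+1$ implies the claim at step $h$. The draws for different blocks are independent, so averaging over rounds carries the claim across each block boundary. At step $1$, \eqref{eq:risk} shows that the return of the output, averaged over the draws, is at least
$$\E_\rho[\bar\val_1]-H'\beta-\eta_1/(2\beta)\ge\E_\rho[\bar\val_1]-\epsilon/4 .$$
By \eqref{eq:under}, this is at least $J(\pi)-3\epsilon/4$. The two failure events cost at most another $\epsilon/4$. \qed

\subsection{Proof of Theorem \ref{thm:char}}
\label{sec:charproof}

\paragraph{Part (a).} Let $\epsilon_0:=\epsilon/(3CH)$, so that $n\ge N_\cF(\epsilon_0)$. At each step with $c_h>0$, recover the labels $Y$ from the rewards and compute $\underline f_h$. Backward induction maximizes the return $\underline J$ defined by these functions. With probability at least $1-(H+1)\epsilon_0$, we have $\underline J\le J$ for all policies, and $J(\pi)-\underline J(\pi)\le C\epsilon_0\sum_hc_h\le C\epsilon_0$ for $C$-covered $\pi$. On this event,
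$$J(\hat\pi)\ge\underline J(\hat\pi)\ge\underline J(\pi)\ge J(\pi)-C\epsilon_0.$$
So the expected loss is at most $(C+H+1)\epsilon_0\le\epsilon$.

\paragraph{Part (b).} Fix $\epsilon$. We use the card game with $L=0$, $\Sigma=\{0\}$, $m=2p$ and $H=m+1$. Set
$$\epsilon':=6^{-m}\epsilon/16,\qquad n:=\lceil B(2qH/\epsilon')^p\rceil,\qquad N:=q^m,$$
and choose $q\ge2$ so that
\begin{equation}
\label{eq:q}
\frac{2^m+4n+2}{N}\le\frac{6^{-m}\epsilon}{4}.
\end{equation}
Since $n=O_p(Bq^p\epsilon^{-p})$ and $N=q^{2p}$, this is possible with $q^p=O_p(B\epsilon^{-p-1})$. Then $N=O_p(B^2\epsilon^{-2p-2})$.

For a distribution $\nu$ on $\mathcal X$ and $f_0\in\cF$, define
$$\omega(\xi):=\max\bigl\{f_0(\xi)-f(\xi)\ :\ f\in\cF,\ \E_\nu|f-f_0|\le\epsilon/(2N)\bigr\}\in[0,1].$$
We claim that $\E_\nu[\omega]\le\epsilon$ for every $\nu$ and $f_0$.

The claim implies the theorem. Let $f_0$ be the true function, and apply Lemma~\ref{lem:mle} to the Bernoulli models with $\Lambda=\log(2|\cF|/\epsilon)$ and $T=\lceil16N^2\Lambda/\epsilon^2\rceil$. With probability at least $1-\epsilon$, the set $\cV$ contains $f_0$, and each $f\in\cV$ has $\E_\nu|f-f_0|\le\sqrt{4\Lambda/T}\le\epsilon/(2N)$. Then $\underline f:=\min_{f\in\cV}f$ satisfies $f_0-\omega\le\underline f\le f_0$. Hence $N_\cF(\epsilon)\le T$, which is the stated bound.

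Suppose that the claim fails for some $\nu$ and $f_0$. Then the set $\{\omega\ge\epsilon/2\}$ has $\nu$-mass at least $\epsilon/2$. Let $\nu'$ be $\nu$ conditioned on this set. For $\xi$ in the set, let $f^\xi$ attain the maximum in $\omega(\xi)$. Since $\nu'\le2\nu/\epsilon$, we have $\E_{\nu'}|f^\xi-f_0|\le1/N$.

We build a random $\cF$-problem. Give each final state $x\in\Z_q^m$ an independent feature $\phi(x)\sim\nu'$, and draw $z$ uniformly and independently. The unknown function is $f:=f^{\phi(z)}$, and the only reward is the final reward $\frac12(1-f_0(\phi(x))+Y)$. Its mean is $\frac12(1-\Delta(x))$, where $\Delta(x):=(f_0-f)(\phi(x))\in[-1,1]$. For each fixed $z$,
\begin{equation}
\label{eq:delta}
\Delta(z)\ge\epsilon/2,\qquad\E_\phi|\Delta(x)|\le1/N\quad\text{for each }x\ne z.
\end{equation}
In particular, an independent uniform $x$ has $\E|\Delta(x)|\le2/N$. This applies to the final state of $\dec$, which is $2q$-covered by \eqref{eq:cover}.

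Run the efficient backward algorithm with $C=2q$, accuracy $\epsilon'$ and $n$ records. Let $D^\circ$ be the dataset whose labels $Y$ are drawn from $f_0$ in place of $f$, using the same uniform random variables. Then $\Pr(D\ne D^\circ)\le2n/N$. Given $\phi$, the dataset $D^\circ$ is clean. By Lemmas~\ref{lem:blind} and~\ref{lem:hit}, the output on $D^\circ$ therefore ends at $x=z$ with probability at least $6^{-m}$.

In any episode, the final state is one of the at most $2^m$ strings that take each coordinate from $z$ or from the episode's decoys $y$. These strings are independent of $\phi$, so \eqref{eq:delta} gives $\E\bigl[|\Delta(x)|\,\ind[x\ne z]\bigr]\le2^m/N$. Thus the output on $D^\circ$ has
$$\E[\Delta(x)]\ge6^{-m}\epsilon/2-2^m/N.$$
Passing from $D^\circ$ to $D$ changes this expectation by at most $4n/N$. By \eqref{eq:q},
$$\E[J(\dec)-J(\hat\pi)]\ge\frac12\Bigl(\frac{6^{-m}\epsilon}{2}-\frac{2^m+4n+2}{N}\Bigr)\ge\frac{6^{-m}\epsilon}{8}=2\epsilon'.$$
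So the expected loss exceeds $\epsilon'$ for some fixed $(\phi,z)$. This contradicts efficiency and proves the claim. \qed

\section{Related Work}
\label{sec:related}

\paragraph{Pessimistic dynamic programming.} \citet{buckman} and \citet{jin} bound the suboptimality of penalized backups in terms of any valid uncertainty function. \citet{di} treat nonlinear classes, using a pointwise disagreement measure and a coverage assumption. See \citet{jiang} for a survey. The closest negative result that we know is due to \citet{tran}, who show that the natural pointwise bonus makes the analysis of least-squares value iteration vacuous in sparse linear MDPs. Theorem~\ref{thm:lower} bounds the actual suboptimality, and it does so for every backward algorithm.

\paragraph{Global pessimism.} \citet{xie} and \citet{zanette} impose pessimism only at the start state, and obtain upper bounds for linear models that improve on those of pointwise penalties by polynomial factors. \citet{uehara} treat finite model classes. Their result already gives the case $k=1$ of Theorem~\ref{thm:upper}, with a better dependence on $\epsilon$. The new content of that theorem is the dependence on look-back.

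\paragraph{Lower bounds.} The hardness results of \citet{wang}, \citet{foster22} and \citet{liu} apply to all algorithms, under weak assumptions on value functions. Our instances have a small realizable model class and are statistically easy. The separation is between families of algorithms, in the spirit of the one that \citet{sun} prove between model-based and model-free exploration.

\paragraph{Rectangularity.} Max-min objectives admit backward induction under rectangularity of the model set \citep{epstein,iyengar}, and enlarging a set to make it rectangular can be conservative. \citet{buckman} suggest that uncertainties which do not decompose over states would be tighter. Our results give the statistical price of backward induction, whether or not it comes from a max-min objective.

\paragraph{Techniques.} The function $\omega$ in Appendix~\ref{sec:charproof} is a one-sided form of the disagreement measures used in selective classification, active learning and contextual bandits \citep{elyaniv,hanneke,foster21}. The pairing of a prefix of one string with a suffix of another in Lemma~\ref{lem:slips} resembles direct-sum arguments in communication complexity \citep{barak}. Lemma~\ref{lem:hit} uses the score inequality for tournaments of \citet{landau}. The algorithm combines multiplicative weights \citep{freund} with an online-to-batch conversion \citep{cesa}, and clips values at zero as in \citet{jin}.

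\end{document}
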